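\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{A Direct Proof of the Universality of the\\Invariant/Equivariant Graph Homomorphism Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The universality theorem of Maehara and NT says that linear combinations of homomorphism numbers of simple graphs approximate every continuous invariant or equivariant function of a weighted directed graph, for outputs of any order. Their argument rests on a Lov\'asz-type theorem that homomorphism numbers determine a weighted graph. We give a short proof that needs no such theorem. Averaging a polynomial approximation yields homomorphism numbers of multigraphs, and one explicit matrix estimate then trades every edge for zigzag paths, which makes the multigraphs simple. The only tools are the Weierstrass theorem, inclusion--exclusion, and the singular value decomposition.
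\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

This note concerns the following \emph{approximation problem} from learning on graphs.
\begin{problem}
A continuous function of a weighted directed graph is given, and it respects renumbering of the vertices. Approximate it uniformly by a linear combination of weighted counts of simple patterns.
\end{problem}
The function may assign a number to the whole graph, to each vertex, or to each tuple of vertices. To cover these cases together, fix integers $n\ge1$ and $0\le k\le n$. Write $[n]=\{1,\dots,n\}$, and let $([n])_k$ consist of the $k$-tuples $x=(x_1,\dots,x_k)$ of distinct elements of $[n]$. For $k=0$ there is just the empty tuple. The inputs are the matrices $W\in\mathcal G_0=[-1,1]^{n\times n}$, which need not be symmetric.

For a map $\pi\colon V\to[n]$, define the $V\times V$ matrix $W_\pi$ by $W_\pi(i,j)=W(\pi(i),\pi(j))$. We call $f\colon\mathcal G_0\to\mathbb R^{([n])_k}$ \emph{equivariant} if
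\begin{equation}\label{eq:equivariance}
  f(W_\sigma)_{(x_1,\dots,x_k)}=f(W)_{(\sigma(x_1),\dots,\sigma(x_k))}
\end{equation}
for all $W$, all $x$, and all permutations $\sigma$ of $[n]$. When $k=0$ this reads $f(W_\sigma)=f(W)$, and $f$ is called \emph{invariant}. Approximation is always uniform in both $W$ and $x$.

\subsection{Contribution}

A \emph{pattern} is a finite directed multigraph $H$, possibly with loops, such that $[k]\subseteq V(H)$. The vertices in $[k]$ are \emph{labeled}. A pattern is \emph{simple} if it has no loops and any two vertices are joined by at most one edge, counting both directions. This is the strictest meaning of the word, so the theorems below also hold if antiparallel edges are allowed.

A map $\pi\colon V(H)\to[n]$ \emph{extends} $x$, written $\pi\supseteq x$, if $\pi(i)=x_i$ for all $i\in[k]$. The \emph{homomorphism number} of $H$ in a matrix $A\in\mathbb R^{n\times n}$ is
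\begin{equation}\label{eq:hom}
  \hom_x(H,A)=\sum_{\substack{\pi\colon V(H)\to[n]\\ \pi\supseteq x}} m_H(A_\pi),
  \qquad
  m_H(X)=\prod_{i\in V(H)}X(i,i)\prod_{(i,j)\in E(H)}X(i,j),
\end{equation}
where edges are taken with multiplicity. As in \cite{MN}, every vertex, labeled or not, contributes a diagonal entry. These numbers are continuous and equivariant in $A$.

The \emph{graph homomorphism model} of Maehara and NT \cite{MN} is the space
\[
  \mathcal A_k=\operatorname{span}\bigl\{\,W\mapsto\bigl(\hom_x(F,W+2I)\bigr)_{x\in([n])_k} : F\text{ is a simple pattern}\,\bigr\}.
\]
They denote it by $\mathcal A$ for $k=0$ and by $\mathcal A'$ for $k\ge1$. We reprove their two main theorems.

\begin{theorem}\label{thm:inv}
Every continuous invariant function $\mathcal G_0\to\mathbb R$ is a uniform limit of elements of $\mathcal A_0$.
\end{theorem}

\begin{theorem}\label{thm:equi}
For $1\le k\le n$, every continuous equivariant function $\mathcal G_0\to\mathbb R^{([n])_k}$ is a uniform limit of elements of $\mathcal A_k$.
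\end{theorem}

The difficulty lies in the restriction to simple patterns, since powers of an edge weight naturally correspond to parallel edges. Our contribution is Lemma~\ref{lem:zigzag} and its use to remove this difficulty. It approximates an edge by a combination of longer paths whose coefficients do not depend on the input.

We also derive the consequence for neural networks drawn in \cite{MN}. A \emph{tensorized graph neural network} \cite{KP} is a finite sum of channels $W\mapsto P[\rho(L[W]+C)]$, plus an output bias that we take to be zero. Here $L\colon\mathbb R^{n\times n}\to\mathbb R^{[n]^d}$ and $P\colon\mathbb R^{[n]^d}\to\mathbb R^{([n])_k}$ are linear maps that commute with the permutations of $[n]$, the tensor $C$ is fixed by these permutations, and $\rho$ acts entrywise. The order $d$ may vary with the channel.

\begin{corollary}\label{cor:gnn}
If $\rho\colon\mathbb R\to\mathbb R$ is continuous and not a polynomial, then tensorized graph neural networks are dense in the continuous equivariant functions $\mathcal G_0\to\mathbb R^{([n])_k}$ for every $0\le k\le n$.
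\end{corollary}

\subsection{Related Work}

\paragraph{Invariant models}
Approximation through symmetrized polynomials is a standard method, used by Yarotsky \cite{Yarotsky} and by Maron et al.\ \cite{Maron}. Schrijver \cite{Schrijver} relates invariant polynomials of a symmetric matrix to homomorphism numbers of multigraphs by averaging and M\"obius inversion. The passage between injective maps and all maps goes back to Lov\'asz \cite{Lovasz67}. Later universality results based on pattern counts treat graphs with vertex features \cite{NM} and hypergraphs \cite{Jiang}.

\paragraph{Equivariant models}
Keriven and Peyr\'e \cite{KP} obtained Corollary~\ref{cor:gnn} for $k\le1$ and locally Lipschitz $\rho$, and \cite{MN} addressed higher orders. Ravanbakhsh \cite{Ravanbakhsh} later gave a short direct proof of universality for equivariant networks with a high-order hidden layer. That result concerns the networks and does not give the density of $\mathcal A_k$. Puny et al.\ \cite{Puny} found a basis of the equivariant polynomials, indexed by directed multigraphs, for outputs of order at most two.

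\paragraph{Edges and paths}
The idea of removing parallel edges by writing an edge as a combination of paths is due to Lov\'asz and Szegedy \cite{LS}, who call such a combination a \emph{connector}. Borgs, Chayes, and Lov\'asz \cite[Lemma~5.1]{BCL} use a related subdivision argument for symmetric graphons.

\section{Proofs}

The only approximation result needed for Theorems~\ref{thm:inv} and~\ref{thm:equi} is the classical one.

\begin{theorem}[Weierstrass]\label{thm:weierstrass}
Every continuous real function on a compact subset of $\mathbb R^N$ is a uniform limit of polynomials.
\end{theorem}

Throughout, $A=W+2I$ ranges over the box $K=\mathcal G_0+2I$. Thus $1\le A(u,u)\le3$ and $|A(u,v)|\le3$ for all $u,v$. Since $I_\sigma=I$ for every permutation $\sigma$, the box is closed under $A\mapsto A_\sigma$, and we may regard an equivariant function of $W$ as an equivariant function of $A$.

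\subsection{Proof of Theorems~\ref{thm:inv} and~\ref{thm:equi} (Invariant and Equivariant Cases)}

One argument covers all $k\ge0$. We begin by allowing arbitrary patterns. This step is the averaging argument of \cite{Schrijver,Puny}, adjusted for the vertex weights in \eqref{eq:hom}.

\begin{lemma}\label{lem:multi}
Every continuous equivariant $f$ on $K$ is a uniform limit of linear combinations of the functions $\hom_x(H,A)$, where $H$ ranges over all patterns.
\end{lemma}

\begin{proof}
Let $\varepsilon>0$. Approximate $f(A)_{(1,\dots,k)}/\prod_u A(u,u)$ on $K$ within $\varepsilon/3^n$ by a polynomial, and multiply back by $\prod_u A(u,u)$. Each resulting monomial is $m_H(A)$ for a pattern $H$ on $[n]$. So there is a finite sum with
\[
  \Bigl|f(A)_{(1,\dots,k)}-\sum_H a_H\,m_H(A)\Bigr|\le\varepsilon\qquad(A\in K).
\]
For each of the $(n-k)!$ permutations $\sigma\supseteq x$, equation~\eqref{eq:equivariance} gives $f(A_\sigma)_{(1,\dots,k)}=f(A)_x$. Applying the bound at these matrices $A_\sigma$ and averaging, we get
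\begin{equation}\label{eq:average}
  \Bigl|f(A)_x-\sum_H\frac{a_H}{(n-k)!}\sum_{\sigma\supseteq x}m_H(A_\sigma)\Bigr|\le\varepsilon
  \qquad\text{for all }A\text{ and }x.
\end{equation}
Among the maps $\pi\colon[n]\to[n]$, the permutations have indicator $\prod_{i<j}(1-\mathbf 1[\pi(i)=\pi(j)])$. Expanding this product gives
\[
  \sum_{\sigma\supseteq x}m_H(A_\sigma)
  =\sum_{S\subseteq\binom{[n]}{2}}(-1)^{|S|}
   \sum_{\substack{\pi\supseteq x\\ \pi(i)=\pi(j)\text{ for all }\{i,j\}\in S}}m_H(A_\pi).
\]
If a component of the graph $([n],S)$ contains two labeled vertices, the inner sum is empty for every $x$, because the $x_i$ are distinct. Otherwise it equals $\hom_x(H/S,A)$ for the following pattern $H/S$. Merge each component into one vertex, which inherits its label if it has one, and keep all edges of $H$. At a vertex formed from $q$ old vertices, add $q-1$ loops to account for the surplus vertex weights. Substituting into \eqref{eq:average} proves the lemma.
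\end{proof}

It remains to make the patterns simple. Let $D$ be the diagonal part of $A$, and for $r\ge1$ put $Z_r=(ADA^{\top}D)^rA$. Multiplying out,
\begin{equation}\label{eq:path}
  Z_r(u,v)=\sum_{z_1,\dots,z_{2r}\in[n]}A(u,z_1)\,A(z_2,z_1)\cdots A(z_{2r},v)\prod_{l=1}^{2r}A(z_l,z_l).
\end{equation}
The summand has one factor for each edge and each inner vertex of the \emph{zigzag path}
\[
  u\to z_1\leftarrow z_2\to\cdots\leftarrow z_{2r}\to v,
\]
which has $2r+1$ edges. The next lemma is a directed and uniform version of the connectors of \cite{LS}. We write $\|\cdot\|$ for the operator norm, which bounds every entry of a matrix.

\begin{lemma}\label{lem:zigzag}
For every integer $t\ge1$ there are reals $b_1,\dots,b_t$, independent of $A$, such that $B_t=\sum_{r=1}^t b_rZ_r$ satisfies $\|A-B_t\|\le 9n/\sqrt t$ for all $A\in K$.
\end{lemma}

\begin{proof}
The entries of $M=D^{1/2}AD^{1/2}$ have absolute value at most $9$, so its singular values lie in $[0,9n]$. Put $c=(9n)^{-2}$ and $b_r=-\binom tr(-c)^r$. By the binomial theorem,
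\[
  A-B_t=(I-c\,ADA^{\top}D)^tA=D^{-1/2}\,(I-c\,MM^{\top})^tM\,D^{-1/2}.
\]
A singular value decomposition $M=U\Sigma V^{\top}$ gives $(I-cMM^{\top})^tM=U(I-c\Sigma^2)^t\Sigma V^{\top}$. Since $\|D^{-1/2}\|\le1$ and $ye^{-y^2}\le1$ for all $y$,
\[
  \|A-B_t\|\le\max_{0\le s\le9n}s(1-cs^2)^t\le\max_{s\ge0}se^{-cts^2}\le\frac1{\sqrt{ct}}=\frac{9n}{\sqrt t}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:inv} and~\ref{thm:equi}]
By Lemma~\ref{lem:multi}, it suffices to approximate $\hom_x(H,A)$ for a fixed pattern $H$. Replace $A$ by $B_t$ in its edge factors:
\begin{equation}\label{eq:replace}
  \sum_{\pi\supseteq x}\ \prod_{i\in V(H)}A(\pi(i),\pi(i))\prod_{(i,j)\in E(H)}B_t(\pi(i),\pi(j)).
\end{equation}
This is a fixed polynomial in the entries of $A$ and $B_t$. By Lemma~\ref{lem:zigzag} and the boundedness of $K$, it converges uniformly to $\hom_x(H,A)$ as $t\to\infty$.

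Now expand $B_t=\sum_r b_rZ_r$ on every edge. By \eqref{eq:path}, expression~\eqref{eq:replace} equals
\[
  \sum_{r\colon E(H)\to[t]}\Bigl(\prod_{e\in E(H)}b_{r(e)}\Bigr)\hom_x(H_r,A),
\]
where $H_r$ arises from $H$ by replacing each edge $e=(i,j)$ with a zigzag path from $i$ to $j$ through $2r(e)$ new unlabeled vertices. These paths are internally disjoint and have at least three edges each. In particular, a loop becomes a cycle of length at least three. Hence every $H_r$ is simple, and \eqref{eq:replace} belongs to $\mathcal A_k$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gnn} (Tensorized Networks)}

We use the approximation theorem for ordinary networks \cite[Theorem~3.1]{Pinkus}: if $\rho$ is continuous and not a polynomial, then the functions $X\mapsto\rho(\ell(X)+\beta)$, with $\ell$ linear and $\beta\in\mathbb R$, span a dense subspace of the continuous functions on any compact subset of $\mathbb R^N$.

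By Theorems~\ref{thm:inv} and~\ref{thm:equi}, it suffices to approximate $\hom_x(F,W+2I)$ for a pattern $F$ on $[d]$. Approximate $m_F(X)$ on $[-3,3]^{d\times d}$ within $\varepsilon$ by a finite sum $\sum_s a_s\rho(\ell_s(X)+\beta_s)$. Index tensors of order $d$ by maps $\pi\colon[d]\to[n]$, and set
\[
  L_s[W](\pi)=\ell_s(W_\pi),\qquad
  C_s(\pi)=2\ell_s(I_\pi)+\beta_s,\qquad
  P_s[T]_x=a_s\sum_{\pi\supseteq x}T(\pi).
\]
For a permutation $\sigma$ we have $(W_\sigma)_\pi=W_{\sigma\circ\pi}$ and $I_{\sigma\circ\pi}=I_\pi$, and $\pi$ extends $x$ exactly when $\sigma\circ\pi$ extends $\sigma(x)$. So $L_s$ and $P_s$ commute with permutations and $C_s$ is fixed by them. By \eqref{eq:hom}, the network $\sum_sP_s[\rho(L_s[W]+C_s)]$ is within $n^{d-k}\varepsilon$ of $\hom_x(F,W+2I)$ in every coordinate $x$. \qed

\section{Comparison with Other Proofs}

\paragraph{Maehara and NT \normalfont\cite{MN}.}
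Their proof forms the space of labeled graphs modulo isomorphism and checks the hypotheses of the Stone--Weierstrass theorem on it. The substantial hypothesis is the separation of points, which they import from \cite[Lemma~2.4]{Lovasz06}. That lemma is proved with idempotents and traces in graph algebras. It is stated for undirected graphs without twins (vertices with identical edge weights), and it allows patterns with parallel edges. It therefore has to be adapted, since $K$ contains nonsymmetric matrices as well as the all-ones matrix. Closure under products also needs care when $k\ge1$: a product counts the weights of labeled vertices twice, and gluing can create parallel edges. The proof above uses neither separation nor closure under products, so none of these questions arises.

\paragraph{Cai and Govorov \normalfont\cite{CG}.}
Their Theorem~3.1 is an elementary separation theorem for labeled directed graphs and simple patterns. Its proof uses Vandermonde interpolation, first for labelings that hit every vertex many times, and then again to remove the extra labels. To reach Theorem~\ref{thm:equi} from there, one must still deal with twins and carry out the Stone--Weierstrass argument. Lemmas~\ref{lem:multi} and~\ref{lem:zigzag} replace this entire route. Their theorem does hold over any field of characteristic zero and for arbitrary nonzero vertex weights, whereas Lemma~\ref{lem:zigzag} uses real entries and a positive diagonal.

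\paragraph{Schrijver {\normalfont\cite{Schrijver}} and Puny et al.\ \normalfont\cite{Puny}.}
Lemma~\ref{lem:multi} is essentially their argument, and we claim no novelty for it. On weighted inputs it produces loops and parallel edges, so by itself it does not give Theorem~\ref{thm:inv} or~\ref{thm:equi}.

\paragraph{Lov\'asz and Szegedy \normalfont\cite{LS}.}
Section~4.1 of their paper is the closest precedent for Lemma~\ref{lem:zigzag}, and the normalization $D^{1/2}AD^{1/2}$ appears there. For one fixed undirected weighted graph, they write an edge exactly as a combination of paths, with coefficients computed from its eigenvalues. A density theorem needs a single combination for all inputs, including nonsymmetric and singular ones. Two changes provide this. Alternating the directions along the path replaces eigenvalues by singular values. The fixed polynomial $1-(1-cs^2)^t$, familiar from Landweber's iteration \cite{Landweber}, then leaves an error $s(1-cs^2)^t$ that is uniformly small, even near $s=0$.

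\section{Concluding Remarks}

The proof works on any compact set of matrices with positive diagonal that is closed under permutations; only the constants change. In particular, $W+2I$ may be replaced by $W+\lambda I$ for any $\lambda>1$. For $n\ge2$ the value $\lambda=1$ fails: when the diagonal of $W$ is $-1$, every nonempty pattern has homomorphism number zero, whatever the other entries are.

Separation of points on $\mathcal G_0$ now follows from universality. Given $W'\in\mathcal G_0$ and $x'\in([n])_k$, the function
\[
  f(W)_x=\min_{\sigma\,:\,\sigma(x')=x}\|W_\sigma-W'\|
\]
is continuous and equivariant, and it vanishes exactly when $(W,x)$ is isomorphic to $(W',x')$. It is a limit of elements of $\mathcal A_k$, so for any other $(W,x)$ some simple $F$ has $\hom_x(F,W+2I)\ne\hom_{x'}(F,W'+2I)$.

As in the main theorems of \cite{MN}, the number of vertices is fixed here, and both lemmas use this. We make no claim about the graphon extensions outlined at the end of that paper. See \cite{Yao} for recent work on universality when the size of the input is unbounded.

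\end{document}
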